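# Counting the Colours Needed to Discretize a Weighted Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Two laws of weight, and both are known;*
*we bin the weights till colours run.*
*How many must the worst pair own?*
*We count them here, to within one.*

For two known weight distributions, we determine to within one the worst-case number of colours needed to keep a prescribed part of their Rényi divergence $I$ of order $1/2$. As $I\to0$, the best $L$ colours keep a worst-case fraction asymptotic to $\tanh(x)/x$, where $x=\log(1/I)/(2(L-1))$. We also construct weighted block models, with any fixed number $K\ge149$ of communities, in which exact recovery is possible although no threshold fixed in advance leaves a graph on which one can beat random guessing.

## 1 Preliminary

Fix $K\ge2$, and give each of $n$ nodes an independent uniform label $\sigma(i)\in\{1,\dots,K\}$. Given the labels, the edge weights are independent, with law $P$ inside clusters and $Q$ between clusters. The laws may depend on $n$, and they have densities $p,q$ on an arbitrary measure space. Their affinity and Rényi divergence are

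$$a=\int\sqrt{pq},\qquad I=-2\log a .$$

The *risk* of an estimator is its expected fraction of misclassified nodes, after the best permutation of the labels. *Exact recovery* means risk $o(1/n)$. When $I\to0$ and $nI\to\infty$, the optimal risk is $\exp(-(1+o(1))nI/K)$ (Theorem 10.1).

An *$L$-colouring* is a measurable map $T$ from weights to $\{1,\dots,L\}$. Applying it to every edge gives a block model with colour probabilities $P_l,Q_l$ and divergence $I_T\le I$. Put

$$a_L=\inf_T\sum_l\sqrt{P_lQ_l},\qquad I_L=-2\log a_L .$$

We work in the oracle setting. Colourings and estimators may depend on $P,Q$, and running time is unrestricted. A colouring may not depend on the observed graph.

The manuscript [1] colours the weights twice. It thresholds them to get an initial clustering, and it bins them to refine that clustering. Its Theorem 8.1 shows that, under regularity assumptions on the normalized difference of the densities, any number $L\to\infty$ of equal bins keeps $(1-o(1))I$. Xu, Jog and Loh [14] carry out this programme under other regularity conditions. That thresholding can harm community detection has been observed empirically [2].

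Our aim is to find the limits of both steps when these assumptions are removed and the bins are chosen as well as possible.

## 2 The Worst-Case Discretized Divergence

The quantity to be determined is

$$W_L(a)=\sup\{a_L(P,Q):\ P,Q\text{ have affinity }a\}.$$

For $\eta>0$, define a measure on $\mathbb R$ and its total mass by

$$\omega_\eta(du)=\frac{du}{\sqrt{4\sinh^2(u/2)+\eta}},\qquad \Omega_\eta=\omega_\eta(\mathbb R).$$

Let $u_0=u_0(\eta,L)$ solve $\omega_\eta(u_0,\infty)=\Omega_\eta/L$, and set

$$\Phi_L(a)=\inf_{\eta>0}\ \frac{L}{\Omega_\eta}\left(2e^{-u_0/2}\,a+\int_{u_0}^\infty e^{-u}\,\omega_\eta(du)\right).$$

**Theorem 2.1.** *For every $a\in(0,1)$ and every $L\ge2$,*

$$\Phi_{L+1}(a)<W_L(a)\le\Phi_L(a).$$

There is no asymptotic regime or unspecified constant here. Given $0<I'<I$, let $L^*$ be the least $L\ge 2$ with $\Phi_L(e^{-I/2})\le e^{-I'/2}$. Then the least $L$ that guarantees $I_L\ge I'$ for every pair of divergence $I$ is either $L^*$ or $L^*-1$.

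We do not find the exact value of $W_L$ for $L\ge3$. For two colours we do.

**Proposition 2.2.** *On $(0,1)$, the function $W_2$ is the inverse of the increasing function*

$$\Theta(t)=\int_0^{\pi/2}\frac{t^2\cos^2y}{\sqrt{1-t^2\sin^2y}}\,dy .$$

When $I\to0$ the answer becomes elementary. We consider two classes, each with a constant $d$:

- **All pairs**, with $d=2$.
- **Lipschitz pairs**, with $d=6$. These are densities on $[0,1]$ with $p,q\ge\frac12$ and Lipschitz constant at most $1$.

Write $\psi(x)=\tanh(x)/x$, and write $f\sim g$ when $f/g\to1$.

**Theorem 2.3.** *Fix one of the two classes, and let $F_L(I)$ be the infimum of $I_L/I$ over its pairs of divergence $I$. As $I\to0$, uniformly in $L\ge2$,*

$$F_L(I)\sim\psi(x)\quad\text{and}\quad1-F_L(I)\sim1-\psi(x),\qquad\text{where } x=\frac{\log(1/I)}{d\,(L-1)} .$$

Over all pairs, a fixed number of colours therefore keeps a worst-case fraction asymptotic to $2(L-1)/\log(1/I)$. When $L\gg\log(1/I)$, the worst-case fraction lost is asymptotic to $\log^2(1/I)/(12L^2)$.

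The Lipschitz pairs that attain Theorem 2.3 satisfy assumptions B1, B2 and B4 of [1, Section 8.2]. Thus the remaining assumption B3 cannot be dropped if an arbitrary $L\to\infty$ is to suffice, even with optimal bins.

The closest earlier results are the reverse data processing inequalities. Bhatt, Nazer, Ordentlich and Polyanskiy [5] found the logarithmic scale for mutual information. Pensia, Jog and Loh [12, Corollary 3.4 and Lemma 3.6] showed that $L$ colours reduce the squared Hellinger distance $H^2$ by a factor of at most $1800\max\{1,\log(4/H^2)/L\}$, and that this order is attained. Kazemi, Pensia and Jog [8] extended the inequality to other divergences.

These results determine the worst case up to constant factors. In a block model those factors multiply the error exponent, so they leave the rate and the recovery threshold undetermined. Theorem 2.1 replaces the multiplicative gap by one colour.

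## 3 Recovery from a Coloured Graph

**Proposition 3.1.** *Fix $K$ and one of the two classes, and let $I$ and $L\ge2$ depend on $n$.*

1. *Suppose $I\to0$ and $nI\to\infty$. Every sequence of pairs in the class with divergence $I$ has $L$-colourings with optimal risk $\exp(-(1+o(1))nI/K)$ if and only if $L/\log(1/I)\to\infty$.*
2. *Suppose $nI/\log n\to B$ and $L/\log n\to\ell$, with $B,\ell\in(0,\infty)$. If*
$$B\,d\ell\,\tanh\frac1{d\ell}>K,$$
*then every such sequence of pairs has $L$-colourings that permit exact recovery. If the reverse strict inequality holds, some such sequence has none.*

*Proof.* Apply Theorem 10.1 to the coloured graph, and use Theorem 2.3. For the first part, $F_L(I)\to1$ exactly when $x\to0$. For the second, $\log(1/I)\sim\log n$, so $x\to1/(d\ell)$. □

A bounded number of colours can lose much more than the rate. For a given colouring, put

$$\bar P_l=\frac{P_l+(K-1)Q_l}{K},\qquad\chi=\sum_l\frac{(P_l-Q_l)^2}{\bar P_l},$$

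omitting colours of probability zero. Let $\kappa=\max\{1,\log K-1\}$.

**Theorem 3.2.** *Fix $K,L\ge2$ and $0<B<\kappa K/(4(L-1))$. For large $n$ there are analytic densities $p,q$ on $[0,1]$, with monotone likelihood ratio and tending uniformly to $1$, such that $I=B\log n/n$ and the following hold for every sequence of $L$-colourings.*

1. *Every estimator based on the coloured graph has risk at least $1-1/K-o(1)$.*
2. *No test distinguishes the coloured graph, with both error probabilities tending to zero, from a graph whose colours are i.i.d. with law $\bar P$.*

The weighted graph in this theorem has optimal risk $n^{-B/K+o(1)}$. If $K>e^{4L-3}$, we may take $B>K$. The weights then permit exact recovery, while no $L$-colouring beats guessing. For $L=2$ this holds once $K\ge149$, so an initialization by thresholding can fail for every fixed choice of threshold.

For $K=L=2$ the theorem covers all $B<1/2$, that is, weighted risks $n^{-b+o(1)}$ for every $0<b<1/4$. Beyond that value, some colouring crosses the Kesten–Stigum bound $n\chi/4=1$, which is the detection threshold of the sparse two-community model [10, 11].

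**Proposition 3.3.** *If $K=2$ and $nI/\log n\to B\in(0,\infty)$, then every sequence of pairs has $2$-colourings with $\liminf n\chi/4\ge2B$.*

Sections 4 and 5 prove the two halves of Theorem 2.1. Section 6 proves Proposition 2.2, Section 7 proves Theorem 2.3, and Section 8 proves the last two statements.

## 4 A Random Colouring

Write $\varphi=\frac12\log(p/q)\in[-\infty,\infty]$. By Lemma 9.1, choosing a colouring amounts to choosing $L$ real numbers $u$ and paying $\sqrt{pq}\,\min_u\cosh(\varphi-u)$. We choose these numbers at random, so that the expected cost is bounded by a linear function of $\sqrt{pq}$ and $p+q$.

Fix $\eta>0$ and $u_0\in\mathbb R$. Define

$$\varepsilon=e^{-u_0},\qquad c=\sqrt{(1-\varepsilon)^2+\varepsilon\eta},\qquad g(\varphi)=c+\varepsilon\cosh\varphi>1,\qquad\delta(\varphi)=\operatorname{arcosh}g(\varphi),$$

$$D(u)=\varepsilon\big(4\sinh^2(u/2)+\eta\big)=c^2-1-\varepsilon^2+2\varepsilon\cosh u,$$

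$$\nu(du)=\frac{du}{\sqrt{D(u)}}=\frac{\omega_\eta(du)}{\sqrt\varepsilon},\qquad\tau=\nu(u_0,\infty),\qquad k=\int_{u_0}^\infty e^{-u}\,d\nu .$$

The *window* of $\varphi$ is $N(\varphi)=(\varphi-\delta(\varphi),\varphi+\delta(\varphi))$. Since $\delta(\varphi)=|\varphi|-u_0+o(1)$ at infinity, the limiting windows are $N(\infty)=(u_0,\infty)$ and $N(-\infty)=(-\infty,-u_0)$.

**Proposition 4.1.** *Suppose an open interval $J$ contains the windows of all values taken by $\varphi$, and $\nu(J)\le L\tau$. Then*

$$a_L\le\frac{2a+k}{\tau}.$$

*Proof.* Expanding the square and using $g-\varepsilon\cosh\varphi=c$ gives

$$(\sinh\delta\pm\varepsilon\sinh\varphi)^2=D(\varphi\pm\delta).$$

The expression being squared is positive at $\varphi=0$ and never vanishes, because $D>0$. Since $\delta'=\varepsilon\sinh\varphi/\sinh\delta$, we obtain

$$(\varphi\pm\delta)'=\frac{\sinh\delta\pm\varepsilon\sinh\varphi}{\sinh\delta}=\frac{\sqrt{D(\varphi\pm\delta)}}{\sinh\delta}>0.\tag{4.1}$$

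In particular $|\delta'|<1$. For continuous $f$, (4.1) gives

$$\frac{d}{d\varphi}\int_{N(\varphi)}f\,d\nu=\frac{f(\varphi+\delta)-f(\varphi-\delta)}{\sinh\delta}.$$

Take $f=1$ and $f=e^{\pm u}$, and find the constants of integration from the limiting windows. The result is

$$\nu(N(\varphi))=\tau,\qquad\int_{N(\varphi)}e^{\pm u}\,d\nu=2e^{\pm\varphi}+k.\tag{4.2}$$

Let $\xi$ be uniform on $(0,1)$, and put

$$U=\{u\in J:\ \nu(-\infty,u)\in\tau(\xi+\mathbb Z)\}.$$

Then $|U|\le L$. A given window inside $J$ almost surely contains exactly one point of $U$, and that point has law $\nu/\tau$ on the window. By (4.2),

$$\mathbb E\min_{u\in U}\frac{e^{-u}p+e^uq}{2}\le\frac1\tau\left(2\sqrt{pq}+k\,\frac{p+q}2\right).$$

The limiting windows give the same bound where $p$ or $q$ vanishes. Integrate and apply Lemma 9.1. □

Taking $u_0=u_0(\eta,L)$ and $J=\mathbb R$ proves $W_L\le\Phi_L$.

The first identity in (4.2) is an instance of the invariant measure in the Jacobi–Bertrand proof of Poncelet's closure theorem; see [9].

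## 5 The Hard Pairs

Let $L\ge3$ and $u_0=u_0(\eta,L)$, so that $0<\varepsilon<1$ and $\nu(\mathbb R)=L\tau$. Put

$$r=c^2+1-\varepsilon^2,\qquad M_j=\int_{u_0}^\infty e^{ju}D(u)^{-3/2}\,du\quad(j\le1).$$

Define $s>0$ and $\theta$ by

$$M_{-1}=\varepsilon s,\qquad M_0=(1+\theta c)s .$$

Since $e^{-u}<\varepsilon$ on the range of integration, $\theta>0$. Our pair has the following densities on $\mathbb R$:

$$p(\varphi)=\frac{e^{\varphi}\rho(\varphi)}{Z},\quad q(\varphi)=\frac{e^{-\varphi}\rho(\varphi)}{Z},\qquad\rho=\frac{g+\theta}{(g^2-1)^{3/2}},\quad Z=\int\rho\cosh\varphi\,d\varphi .\tag{5.1}$$

The function $\rho$ is even and of order $e^{-2|\varphi|}$ at infinity. So these are probability densities, with affinity $a=\int\rho/Z$.

**Proposition 5.1.** *The pair (5.1) satisfies $a_{L-1}>(2a+k)/\tau$.*

Thus, for every $\eta$, the inequality of Proposition 4.1 holds for all pairs with $L$ colours and fails for this pair with $L-1$.

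### 5.1 Proof

Define

$$\Psi(u)=\int\rho(\varphi)\,\big(g(\varphi)-\cosh(\varphi-u)\big)_+\,d\varphi,\qquad\lambda=sc\,[\,c(1+\theta^2)+\theta r\,]>0.$$

The proof rests on three claims.

**Claim 1.** We have $\theta<1$, and

$$\tau=\frac2c+s\,[\,2c^2-r+\theta c(r-2)\,],\qquad k=\frac{2\varepsilon}c-\varepsilon s\,(r+2\theta c).$$

**Claim 2.** $\Psi(u)\le\lambda$ for every $u$.

**Claim 3.** $\displaystyle\int\rho\,(\tau g-2-k\cosh\varphi)\,d\varphi=(L-1)\tau\lambda+2sc(1-\theta^2)$.

To deduce the proposition, we use the Lagrangian bound from facility location [7]. For every finite nonempty $U$,

$$\min_{u\in U}\cosh(\varphi-u)\ge g(\varphi)-\sum_{u\in U}\big(g(\varphi)-\cosh(\varphi-u)\big)_+ .$$

Integrate against $\rho$. Lemma 9.1 and Claims 2 and 3 give

$$Za_{L-1}\ge\int\rho g-(L-1)\lambda=Z\,\frac{2a+k}\tau+\frac{2sc(1-\theta^2)}\tau .$$

The last term is positive by Claim 1. It remains to prove the claims.

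**Proof of Claim 1.** Note that $D=r-2+2\varepsilon\cosh u$ and $D(u_0)=c^2$. Writing $D^{-1/2}=D\cdot D^{-3/2}$ gives

$$\tau=\varepsilon M_1+(r-2)M_0+\varepsilon M_{-1},\qquad k=\varepsilon M_0+(r-2)M_{-1}+\varepsilon M_{-2}.$$

Integrating the derivatives of $D^{-1/2}$ and $e^{-u}D^{-1/2}$ over $(u_0,\infty)$ gives

$$\frac1c=\frac\varepsilon2(M_1-M_{-1}),\qquad\frac\varepsilon c=k+\frac\varepsilon2(M_0-M_{-2}).$$

Eliminating $M_1$ and $M_{-2}$ yields the two formulas.

The inequality $\theta<1$ says that $\varepsilon M_0-(1+c)M_{-1}<0$. Substitute $w=\varepsilon e^u-1$, for which $(1+w)D=w^2+rw+c^2$. Then fold $(0,c)$ onto $(c,\infty)$ by $w\mapsto c^2/w$. This gives

$$\begin{aligned}\varepsilon M_0-(1+c)M_{-1}&=\varepsilon\int_0^\infty\frac{w-c}{(w^2+rw+c^2)^{3/2}}\,\frac{dw}{\sqrt{1+w}}\\&=\varepsilon\int_c^\infty\frac{w-c}{(w^2+rw+c^2)^{3/2}}\left(\frac1{\sqrt{1+w}}-\frac1{\sqrt{1+c^2/w}}\right)dw<0 .\end{aligned}$$

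**Proof of Claim 2.** We show that $\Psi$ equals $\lambda$ on $[-u_0,u_0]$ and is nonincreasing in $|u|$ outside.

*A differential equation.* For $u>-u_0$, (4.1) shows that there is a unique $b=b(u)$ with $b+\delta(b)=u$. Set

$$H(u)=\int_{b(u)}^\infty\rho(\varphi)\sinh(\varphi-u)\,d\varphi .$$

In the next computation write $g=g(b)$, $S=\sinh\delta(b)$, $Y=\varepsilon\sinh b$ and $V=\sqrt{D(u)}=S+Y$. Derivatives with respect to $u$ are

$$b'=\frac SV,\qquad(\delta\circ b)'=\frac YV,\qquad V'=\frac{\varepsilon\sinh u}V=\frac{gV-cS}V .$$

Hence

$$H'=\frac{g+\theta}{SV}-\int_b^\infty\rho\cosh(\varphi-u)\,d\varphi,\tag{5.2}$$

and

$$H''-H=-\frac{(1+\theta g)Y}{S^2V^2}-\frac{(g+\theta)(gV-cS)}{SV^3}+\frac{g(g+\theta)}{S^2V}=\frac{YV+c(g+\theta)}{V^3}.$$

From $\varepsilon\cosh u=g(g-c)+SY$ and $Y^2=(g-c)^2-\varepsilon^2$ we get $YV+cg=c^2-\varepsilon^2+\varepsilon\cosh u$. Therefore

$$H''-H=f,\qquad f=\tfrac12D^{-1/2}+\tfrac12(r+2\theta c)D^{-3/2}.\tag{5.3}$$

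The function $f$ is positive and even.

*The middle interval.* The integrand defining $\Psi(u)$ is positive exactly on $(b(u),\infty)$ when $u\ge u_0$, and exactly on $(b(u),-b(-u))$ when $|u|<u_0$. By dominated convergence, the even function $\Psi$ is continuously differentiable, with

$$\Psi'(u)=\begin{cases}H(u),&u\ge u_0,\\ H(u)-H(-u)+Z\sinh u,&|u|<u_0.\end{cases}$$

By (5.3), $\Psi'$ is an odd solution of $y''=y$ on $(-u_0,u_0)$. So it equals $m\sinh u$ there, for some constant $m$.

As $u\uparrow u_0$ we have $b(-u)\to-\infty$, and (5.2) gives $H'(-u)\to1/c-Z\cosh u_0$. Consequently

$$H(u_0)=m\sinh u_0,\qquad H'(u_0)=m\cosh u_0-\frac1c .$$

For $u\ge u_0$, we have $\cosh(\varphi-u)\le g(\varphi)$ on the range of integration. Since $\rho g$ is integrable and $b(u)\to\infty$, the functions $\Psi$, $H$ and $H'$ all tend to $0$ as $u\to\infty$. Thus

$$\int_{u_0}^\infty e^{-u}f\,du=\Big[e^{-u}(H+H')\Big]_{u_0}^\infty=\frac\varepsilon c-m .$$

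The left side is $\frac12k+\frac12(r+2\theta c)\varepsilon s$, which equals $\varepsilon/c$ by Claim 1. Hence $m=0$, and $\Psi$ is constant on $[-u_0,u_0]$.

*The tails.* Now $H$ vanishes at $u_0$ and at infinity, and $H''>H$. It cannot have a positive maximum, so $\Psi'=H\le0$ on $[u_0,\infty)$. The maximum of $\Psi$ is therefore $\Psi(u_0)$. Integrating (5.3) over $(u_0,\infty)$ gives

$$\frac1c+\Psi(u_0)=\frac\tau2+\frac12(r+2\theta c)(1+\theta c)s .$$

Substituting $\tau$ from Claim 1 gives $\Psi(u_0)=\lambda$.

**Proof of Claim 3.** By Claim 1 and $\cosh\varphi=(g-c)/\varepsilon$,

$$\tau g-2-k\cosh\varphi=sc\,[\,(2c+\theta r)g-(r+2\theta c)\,].$$

Multiplying by $g+\theta$ turns the right side into

$$\lambda(g^2-1)+sc(1-\theta^2)(cg^2-rg+c).$$

Differentiation gives $\delta''=(cg^2-rg+c)/(g^2-1)^{3/2}$. So the integrand in Claim 3 equals

$$\frac\lambda{\sinh\delta}+sc(1-\theta^2)\,\delta'' .$$

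By (4.1), the substitution $u=\varphi+\delta$ gives $\int d\varphi/\sinh\delta=\nu(-u_0,\infty)=(L-1)\tau$. Also $\int\delta''=2$, since $\delta'\to\pm1$ at $\pm\infty$. □

### 5.2 Proof of Theorem 2.1

Proposition 5.1 gives $W_{L-1}(a)>\Phi_L(a)$ whenever $a$ is the affinity of a pair (5.1). We show that, for fixed $L\ge3$, every $a\in(0,1)$ arises in this way. The affinity is continuous in $\eta$, and $1/a$ is the mean of $\cosh\varphi$ under the density $\rho/\int\rho$.

As $\eta\to0$, the measure $\omega_\eta/\Omega_\eta$ concentrates at $0$. Hence $u_0\to0$, $\varepsilon\to1$, $c\to0$ and $g\to\cosh\varphi$. Fatou's lemma gives $\int\rho\to\infty$, while $\int_{|\varphi|>t}\rho\cosh\varphi$ stays bounded for each $t>0$. So $a\to1$.

As $\eta\to\infty$,

$$\frac{g(0)-1}\varepsilon=\frac\eta{c+1-\varepsilon}\ge\frac\eta{2+\sqrt\eta}\to\infty .$$

For each fixed $\varphi$, it follows that

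$$1\ge\frac{\rho(\varphi)}{\rho(0)}\ge\left(\frac{g(0)-1}{g(\varphi)-1}\right)^3\to1 .$$

Thus $\rho/\int\rho$ tends uniformly to zero, and $a\to0$. The intermediate value theorem completes the proof. □

## 6 Two Colours

We prove Proposition 2.2 by exhibiting a pair that is most informative, in Blackwell's sense [6], among all pairs with $a_2=t$. Write $t=\cos\beta$ with $0<\beta<\pi/2$.

Define laws on $[0,\pi/2-\beta]$ by

$$P^*[0,x]=\sin^2(x+\beta),\qquad Q^*[0,x]=\sin^2x\qquad(0\le x<\pi/2-\beta).$$

Thus $P^*$ has an atom at the left endpoint and $Q^*$ has one at the right endpoint. The likelihood ratio is decreasing, and every nontrivial threshold has affinity $\cos\beta$. Lemma 9.1 gives $a_2(P^*,Q^*)=t$. The substitution $\cos(2x+\beta)=t\sin y$ gives

$$a(P^*,Q^*)=\int_0^{\pi/2-\beta}\sqrt{\sin2x\,\sin(2x+2\beta)}\,dx=\Theta(t).$$

Now let $(P,Q)$ be any pair with $a_2=t$. Suppose an event $E$ has $Q(E)=\sin^2x$ and $P(E)=\sin^2y$, with $x,y\in[0,\pi/2]$. Its indicator has affinity $\cos(y-x)\ge\cos\beta$, so $y\le x+\beta$. Hence some initial segment $E^*$ satisfies $P^*(E^*)\ge P(E)$ and $Q^*(E^*)\le Q(E)$. For every $z>0$, it follows that

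$$\int\min(p,zq)=\inf_E\,[\,1-P(E)+zQ(E)\,]\ge\int\min(p^*,zq^*).$$

Since $\sqrt{pq}=\frac14\int_0^\infty\min(p,zq)\,z^{-3/2}dz$, we get $a\ge\Theta(a_2)$, with equality for the starred pair. Finally, $\Theta$ increases continuously from $0$ to $1$. □

## 7 Small Divergence

This section proves Theorem 2.3. Put $\Lambda=\log(1/I)$ and $R=\Lambda/d$, so that $x=R/(L-1)$. All estimates are uniform in $L$. Since $a\le a_L\le1$ and $a\to1$,

$$I\sim2(1-a),\qquad I_L=(2+o(1))(1-a_L),\qquad I-I_L=(2+o(1))(a_L-a).\tag{7.1}$$

### 7.1 Every pair keeps the stated fraction

For $t>0$,

$$\operatorname{arsinh}\frac{4\tanh(t/4)}{\sqrt\eta}\le\omega_\eta(0,t)\le\operatorname{arsinh}\frac t{\sqrt\eta}.\tag{7.2}$$

The upper bound uses $2\sinh(u/2)\ge u$. For the lower bound, substitute $v=4\tanh(u/4)$, which gives $d\omega_\eta=dv/\sqrt{v^2+\eta\operatorname{sech}^4(u/4)}$.

Set

$$y=\frac{R+2\log\Lambda}{L-1}\sim x,\qquad\eta=I\Lambda^{-2}e^{-2y}.$$

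By (7.2), $\Omega_\eta\ge\log(64/\eta)>2y$. We can therefore choose $u_0$ with $\omega_\eta(u_0,\infty)=2y$, and we apply Section 4 with these parameters.

*The number of colours.* Proposition 4.1 requires $\omega_\eta(J)\le2Ly$, and $2Ly=2R+4\log\Lambda+2y$.

For the class of all pairs, take $J=\mathbb R$. By (7.2) and $\omega_\eta(1,\infty)=O(1)$,

$$\omega_\eta(J)\le\log(1/\eta)+O(1)=2R+2\log\Lambda+2y+O(1),$$

which suffices for small $I$.

In both classes, (4.2) gives $\omega_\eta(0,\delta(0))=y$. By (7.2), $4\tanh(\delta(0)/4)\le\sqrt\eta\sinh y$, so

$$\delta(0)=O\big(\sqrt I\,\min(1,y)/\Lambda\big).\tag{7.3}$$

For a Lipschitz pair, let $m=\|p-q\|_\infty$. We have $p,q\le2$, and $|p-q|\ge m/2$ on an interval of length $m/4$. Hence $m^3/16\le\int(p-q)^2\le8I$, and $|\varphi|\le m=O(I^{1/3})$.

By (7.3) and $|\delta'|<1$, all windows lie in $J=(-CI^{1/3},CI^{1/3})$ for an absolute constant $C$. Again

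$$\omega_\eta(J)\le\log(I^{2/3}/\eta)+O(1)=2R+2\log\Lambda+2y+O(1).$$

*The fraction kept.* If $u_0>0$, then

$$2y\le\int_{u_0}^\infty\frac{du}{2\sinh(u/2)}=2\operatorname{artanh}\sqrt\varepsilon .$$

So $\sqrt\varepsilon\ge\tanh y$, which also holds when $u_0\le0$. Hence $2/\tau=\sqrt\varepsilon/y\ge\psi(y)$.

By (4.2), $(2+k)/\tau$ is an average of $\cosh u$ over $N(0)$, so it is at most $\cosh\delta(0)$. Proposition 4.1 and (7.3) now give

$$1-a_L\ge\psi(y)(1-a)-O\big(I\min(1,y^2)/\Lambda^2\big).$$

Since $y=O(\Lambda)$, Lemma 9.2 shows that the error term is both $o(I\psi(y))$ and $o(I(1-\psi(y)))$. By (7.1) and the same lemma,

$$F_L(I)\ge(1-o(1))\psi(x),\qquad1-F_L(I)\le(1+o(1))(1-\psi(x)).$$

### 7.2 A pair that keeps no more

Like the examples in [5, 12], ours spreads the divergence over logarithmically many scales. Let $h=e^{-2R}$. For $z\in[0,1]$, put $t=h+(1-2h)z$ and

$$\gamma(z)=\frac{1-2t}{2\sqrt{t(1-t)}},\qquad p=1+\alpha\gamma,\qquad q=1-\alpha\gamma.\tag{7.4}$$

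The function $\gamma$ is decreasing and has integral zero. It satisfies $\|\gamma\|_\infty=O(h^{-1/2})$ and $\|\gamma'\|_\infty=O(h^{-3/2})$.

Let $G(t)=\sqrt{t(1-t)}$ and $w(t)=\frac14\log\frac t{1-t}$. Then $\gamma=G'(t)$ and $(G')^2+1=w'$. For $t_1<t_2$,

$$\frac{(G(t_2)-G(t_1))^2}{t_2-t_1}+(t_2-t_1)=\tanh\big(w(t_2)-w(t_1)\big).$$

Indeed, with $t_i=\sin^2\beta_i$, both sides equal $\sin(\beta_2-\beta_1)/\sin(\beta_2+\beta_1)$.

By Lemma 9.1, we need only consider colourings by intervals. Let $\bar\gamma$ be the average of $\gamma$ on each interval, and put $R'=w(1-h)-w(h)=R+o(1)$. The identities above and the concavity of $\tanh$ on $[0,\infty)$ give

$$\int\gamma^2=\frac{R'}{1-2h}-1,\qquad\max_T\int\bar\gamma^2=\frac{L\tanh(R'/L)}{1-2h}-1.$$

For $\alpha^2\le2I/R$ we have $\alpha\|\gamma\|_\infty\to0$. The affinity is $\int\sqrt{1-\alpha^2\gamma^2}$ before colouring and $a_T=\int\sqrt{1-\alpha^2\bar\gamma^2}$ after. Second-order Taylor expansions, about $0$ and about $\alpha\bar\gamma$, give uniformly in $T$

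$$1-a\sim\frac{\alpha^2}2\int\gamma^2,\qquad1-a_T=(1+o(1))\frac{\alpha^2}2\int\bar\gamma^2,\qquad a_T-a\sim\frac{\alpha^2}2\int(\gamma-\bar\gamma)^2 .$$

By continuity, some $\alpha\sim\sqrt{I/R}$ makes the divergence exactly $I$. When $d=6$ we have $h=I^{1/3}$, so $\alpha\|\gamma'\|_\infty=O(R^{-1/2})$ and the pair is Lipschitz. Using (7.1),

$$\frac{I_L}I\sim\frac{L\tanh(R'/L)-1+2h}R,\qquad1-\frac{I_L}I\sim1-\psi(R'/L).$$

It suffices to examine subsequences on which $L$ is constant or tends to infinity. In the first case, the two expressions are asymptotic to $(L-1)/R$ and $1$. In the second, $L\tanh(R'/L)\to\infty$ and $R'/L\sim x$. In both cases they are asymptotic to $\psi(x)$ and $1-\psi(x)$. □

When $d=6$, the function $\sqrt R\,(p-q)$ and its derivative are bounded. This verifies B1, B2 and B4 of [1], with $R^{-1/2}$ as the small parameter.

## 8 Colourings That Erase the Communities

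### 8.1 Proof of Theorem 3.2

Take the pair (7.4) with $d=2$ and $I=B\log n/n$. Since $p/q\to1$ uniformly, every colouring has $\chi=(4+o(1))I_T$. Section 7.2 gives, uniformly over $L$-colourings,

$$n\chi\le8(L-1)B+o(1).$$

Fix $t$ with $8(L-1)B<t<2\kappa K$. The rest follows the second moment method of [10, 4].

Let $v_j=e_j-\frac1K\mathbf 1\in\mathbb R^K$, and put

$$\xi_{ij}(\sigma)=\langle v_{\sigma(i)},v_{\sigma(j)}\rangle=\mathbf 1\{\sigma(i)=\sigma(j)\}-\tfrac1K .$$

Let $\mathbb P_0$ be the law of i.i.d. colours from $\bar P$, and let $\mathcal L_\sigma$ be the likelihood ratio of the model with labels $\sigma$ against $\mathbb P_0$. Edge $ij$ has law $\bar P_l+\xi_{ij}(\sigma)(P_l-Q_l)$. Therefore

$$0\le\mathbb E_0\mathcal L_\sigma\mathcal L_{\sigma'}=\prod_{i<j}\big(1+\chi\,\xi_{ij}(\sigma)\xi_{ij}(\sigma')\big)\le\exp\big(\chi\|X\|^2/2\big).\tag{8.1}$$

Here $X=X(\sigma,\sigma')=\sum_iv_{\sigma(i)}v_{\sigma'(i)}^\top$, whose squared Frobenius norm is $\|X\|^2=\sum_{i,j}\xi_{ij}(\sigma)\xi_{ij}(\sigma')$.

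Let $\mathcal B$ be the set of labellings whose clusters all have size at most $n/K+n^{2/3}$. It has probability $1-o(1)$. Since $v_j$ is an orthogonal projection of $e_j$,

$$\|X\|^2\le\sum_{j=1}^K\Big\|\sum_{i:\sigma'(i)=j}v_{\sigma(i)}\Big\|^2 .$$

For independent uniform $\sigma,\sigma'$, these $K$ sums are independent given $\sigma'$. Lemma 9.3 yields

$$\mathbb E\Big[\mathbf 1_{\mathcal B}(\sigma')\exp\big(t\|X\|^2/(2n)\big)\Big]=O(1).\tag{8.2}$$

By (8.1) and (8.2), $\mathbb E_\sigma[\mathbf 1_{\mathcal B}\mathcal L_\sigma]$ has bounded second moment under $\mathbb P_0$. Cauchy–Schwarz gives $\mathbb P(E)\le o(1)+O(\sqrt{\mathbb P_0(E)})$ for every event $E$. This proves the second assertion.

For the first, let $Y_{ij}=\mathbb E_\sigma[\mathbf 1_{\mathcal B}\,\xi_{ij}(\sigma)\mathcal L_\sigma]$. By (8.1),

$$\sum_{i,j}\mathbb E_0Y_{ij}^2\le\mathbb E\Big[\mathbf 1_{\mathcal B}(\sigma')\,\|X\|^2e^{\chi\|X\|^2/2}\Big]=O(n),$$

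where the last step uses (8.2) and $\limsup n\chi<t$. For any estimator $\hat\sigma$, it follows that

$$\mathbb E\|X(\sigma,\hat\sigma)\|^2\le n^2\,\mathbb P(\mathcal B^c)+\sum_{i,j}\mathbb E_0|Y_{ij}|=o(n^2).$$

For every permutation $\pi$, the number of nodes on which $\pi\circ\hat\sigma$ agrees with $\sigma$ is

$$\frac nK+\sum_i\langle v_{\sigma(i)},v_{\pi(\hat\sigma(i))}\rangle\le\frac nK+\sqrt K\,\|X(\sigma,\hat\sigma)\| .$$

So the risk is at least $1-1/K-o(1)$. □

### 8.2 Proof of Proposition 3.3

Put $\mu=(P+Q)/2$ and $\gamma=(p-q)/(p+q)$. The indicator of an event $E$ has

$$\frac\chi4=\frac{(\int_E\gamma\,d\mu)^2}{\mu(E)(1-\mu(E))}.$$

We may pass to subsequences. Suppose first that $\mu(|\gamma|>t)/I$ stays bounded away from zero for some fixed $t>0$. Then one of the events $\{\gamma>t\}$ and $\{\gamma<-t\}$ has $\chi$ at least a constant multiple of $I$, so $n\chi\to\infty$.

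Otherwise $\mu(|\gamma|>t)=o(I)$ for every $t>0$. Since $a=\int\sqrt{1-\gamma^2}\,d\mu$, this gives $\int\gamma^2d\mu\sim I$. With $s=1/\log n$, the pair $(1\pm s\gamma)\mu$ has divergence $(1+o(1))s^2I$.

By Theorem 2.3, some event $E$ keeps at least $(2-o(1))s^2I/\log n$ of that divergence. The amount kept is also $(1+o(1))s^2\chi/4$, where $\chi$ is computed for $E$ and the original pair. Hence $n\chi/4\ge2B-o(1)$. □

## 9 Technical Lemmas

The first lemma is a form of the classical optimality of likelihood-ratio quantizers [13].

**Lemma 9.1.** *For every pair,*

$$a_L=\inf_{U\subset\mathbb R,\ 1\le|U|\le L}\ \int\min_{u\in U}\frac{e^{-u}p+e^uq}2 .$$

*Moreover, $a_L$ is unchanged if each colour class is required to be an interval of values of $\varphi$.*

*Proof.* We have $\sqrt{P_lQ_l}=\inf_u\frac12(e^{-u}P_l+e^uQ_l)$. Sum over $l$ and exchange the infimum over $u_1,\dots,u_L$ with the infimum over colourings. For fixed $u_1,\dots,u_L$, the best colouring minimizes the integrand pointwise. Where $pq>0$, the integrand is $\sqrt{pq}\cosh(\varphi-u)$, so this colouring selects the $u_l$ nearest to $\varphi$. Where $\varphi=\pm\infty$, it selects the largest or smallest $u_l$. □

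**Lemma 9.2.** *There is a constant $c_0>0$ such that $\psi(y)\ge c_0/(1+y)$ and $1-\psi(y)\ge c_0\min(1,y^2)$ for all $y>0$. If $y\sim x$, then $\psi(y)\sim\psi(x)$ and $1-\psi(y)\sim1-\psi(x)$.*

*Proof.* The bounds follow from $\tanh y\ge\tanh(1)\min(1,y)$ and $1-\psi(y)=\int_0^1\tanh^2(yz)\,dz$. For $t\ge1$ we have $\tanh y\le\tanh(ty)\le t\tanh y$. Hence $\psi(ty)/\psi(y)\in[1/t,1]$ and $(1-\psi(ty))/(1-\psi(y))\in[1,t^2]$. □

**Lemma 9.3.** *Let $S$ be a sum of $m$ independent vectors, each uniform on $\{v_1,\dots,v_K\}$. If $z\ge0$ and $mz<2\kappa$, then*

$$\mathbb E\,e^{z\|S\|^2/2}\le\big(1-mz/(2\kappa)\big)^{-K/2}.$$

*Proof.* Let $\pi_0$ be the uniform law on $K$ points. We first show that $\mathrm{KL}(\pi\|\pi_0)\ge\kappa\|\pi-\pi_0\|_2^2$ for every law $\pi$.

Pinsker's inequality gives the constant $1$, because $\|\pi-\pi_0\|_2^2\le\frac12\|\pi-\pi_0\|_1^2$. For the constant $\log K-1$, observe that

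$$\frac{y\log(Ky)-y+1/K}{(y-1/K)^2}=\int_0^1\frac{(1-t)\,dt}{(1-t)/K+ty}.$$

This decreases in $y$ and is at least $\log K-1$ at $y=1$. Apply this bound to each coordinate of $\pi$ and sum.

The variational formula for relative entropy now gives $\log\mathbb Ee^{\langle w,v\rangle}\le\|w\|^2/(4\kappa)$ for a single summand $v$. If $\zeta$ is standard Gaussian in $\mathbb R^K$, then

$$\mathbb Ee^{z\|S\|^2/2}=\mathbb Ee^{\sqrt z\langle\zeta,S\rangle}\le\mathbb Ee^{mz\|\zeta\|^2/(4\kappa)},$$

which is the stated bound. □

## 10 Reference Results

The following is a consequence of Theorems 3.1 and 3.2 of Avrachenkov, Dreveton and Leskelä [3].

**Theorem 10.1.** *In the model of Section 1, let $K$ be fixed and let $P,Q$ be arbitrary known laws depending on $n$.*

1. *If $I\to0$ and $nI\to\infty$, the optimal risk is $\exp(-(1+o(1))nI/K)$.*
2. *If $nI=O(1)$, the optimal risk does not tend to zero.*
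3. *Exact recovery is possible if $\liminf nI/\log n>K$, and impossible if $\limsup nI/\log n<K$.*

The lower bound in [3] involves the auxiliary quantity $a^{-1}\int\sqrt{pq}\,\log^2(p/q)$. Since $4\varphi^2\le8(\cosh\varphi-1)$, this is at most $8(1-a)/a=O(I)$. The first statement therefore needs no regularity assumption.
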